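\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}\newcommand{\R}{\mathbb R}
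\newcommand{\hX}{\widehat X}

\title{Noise-robust preconditioning of kernel matrices on regular and adaptive sparse grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel ridge regression on sparse grids with $N$ points in $[0,1]^n$, for fixed $n$ and kernels whose native space is $H^s_{mix}$, $s>1/2$. For regular sparse grids and constant noise variance, we construct a preconditioner of cost $\mathcal O(N)$ that bounds the condition number independently of both the grid and the variance. The same bound is obtained with high probability, at cost $\mathcal O(NJ^{3n}\log N)$, on every locally refined sparse grid of depth $J$ that is closed under the stencils of the interpolets. Here the variances may vary in any way that does not decrease under refinement. For product Mat\'ern kernels, we derive solvers of nearly linear complexity. Their cost is $\mathcal O(N\log(1/\varepsilon))$ on regular sparse grids with constant variance if the smoothness is a half-integer. We finally prove that ridge regression on a regular sparse grid, with one noisy observation per point, attains the minimax rate in $L^2$, including the power of the logarithm.
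\end{abstract}

\section{Introduction}
Sparse grids make kernel surrogates affordable in many variables. For a product kernel, the interpolant on a sparse grid is a signed sum of interpolants on small tensor product grids \cite{GHM,Plumlee}. Harbrecht and Rosi \cite{HR} solve the univariate subproblems in interpolet coordinates, where kernel matrices are compressible and, after a diagonal scaling, well conditioned. This gives a method of linear complexity.

These algorithms need exact data. Measurements and stochastic simulations lead instead to kernel ridge regression, also known as Gaussian process regression. The kernel matrix $\bK$ is then replaced by $\bK+\bSig$, with a diagonal matrix $\bSig$ of variances, and both tools are lost. The new matrix has no tensor product structure, so the combination technique is no longer exact. Moreover, interpolets are not stable in $\ell^2$, so their norm equivalences give no control of $\bSig$. Local refinement of the grid is a second obstruction to the combination technique.

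Earlier work has mainly accelerated the single steps of an iterative solver. Fast products with $\bK$ are available on sparse and incomplete grids \cite{CUTS,YSM} and, for half-integer product Mat\'ern kernels, on arbitrary points \cite{LWG}. An additive Schwarz preconditioner for sparse grids is proposed in \cite{CT}. Sparsity of $\bK^{-1}+\bSig^{-1}$ is exploited in \cite{DZ} for Markov kernels on sparse grids, and approximate sparsity in \cite{SKO} for isotropic kernels. We are not aware of a solver for sparse grids whose cost is proved to be nearly linear uniformly in the noise level.

In this article, we construct such solvers. For fixed dimension $n$ and native space $H^s_{mix}$ with $s>1/2$, the results are as follows.
\begin{enumerate}
\item On regular sparse grids, $\bK+\sigma^2\bI$ has a deterministic preconditioner of cost $\mathcal O(N)$ with a condition number bound that is independent of $N$ and $\sigma$ (Theorem~\ref{th:regular}).
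\item On every grid of depth $J$ that is closed under the interpolet stencils, a randomized preconditioner achieves such a bound at cost $\mathcal O(NJ^{3n}\log N)$, provided that the variances do not decrease under refinement (Theorem~\ref{th:adaptive}). This covers constant variances as well as designs with more replications at coarse points.
\item For noise of bounded variance, ridge regression on the regular sparse grid has mean squared $L^2$-error $\mathcal O\big((N^{-1}\log^{n-1}N)^{2s/(2s+1)}\big)$. Under Gaussian noise, no choice of $N$ points and no estimator gives a better order (Theorem~\ref{th:minimax}).
\end{enumerate}
The rate in the third statement is known for random designs \cite{Lin}. On sparse grids, it follows from a sampling inequality which, unlike those in \cite{RW}, has no logarithmic factor in front of the data term.

Both preconditioners rest on one observation. The interpolets that are not drowned by the noise belong to a subgrid. On this subgrid, we return from interpolet coordinates to point values. The resulting least squares problem may still be ill conditioned, but only in proportion to the number of data points that each unknown represents. On regular grids, the smaller size of the problem therefore pays for the additional iterations. On adaptive grids, this balance holds on average, which is all that the randomized Kaczmarz method \cite{SV} requires.

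The article is organized as follows. Sections~\ref{sec:rkhs} and \ref{sec:interpolets} fix the setting. Section~\ref{sec:reduction} reduces preconditioning to a minimization problem on a subgrid. Adaptive and regular grids are treated in Sections~\ref{sec:adaptive} and \ref{sec:regular}. Section~\ref{sec:complexity} adds the matrix compression, Section~\ref{sec:convergence} contains the error analysis, and Section~\ref{sec:conclusion} concludes.

\section{Regularized kernel approximation}\label{sec:rkhs}
Let $n\ge2$, $\Omega=[0,1]^n$, $s>1/2$ and $\nu:=s-1/2$. Let $\kappa$ be the reproducing kernel of a Hilbert space $\cH$ that coincides, with equivalent norms, with
\[
H^s_{mix}(\Omega)=H^s(0,1)\otimes\cdots\otimes H^s(0,1).
\]
The main example is the product Mat\'ern kernel
\begin{equation}\label{eq:matern}
\kappa(x,y)=\prod_{i=1}^n\kappa_\nu(x_i-y_i),\qquad
\kappa_\nu(r)=(c|r|)^\nu K_\nu(c|r|),\quad c>0,
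\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind. This special form is used only in Section~\ref{sec:complexity}.

Given a set $X\subset\Omega$ of $N\ge2$ points, data $f\in\R^X$ and variances $\sigma_x^2>0$, the functional
\[
\|F\|_\cH^2+\sum_{x\in X}\sigma_x^{-2}\big(f(x)-F(x)\big)^2
\]
is minimized by $\widehat F=\sum_{x\in X}u_x\kappa(\cdot,x)$, where
\begin{equation}\label{eq:system}
(\bK+\bSig)u=f,\qquad \bK=[\kappa(x,y)]_{x,y\in X},\quad\bSig=\operatorname{diag}(\sigma_x^2).
\end{equation}
We put $t_x:=\sigma_x^{-2}$ and $\bT:=\bSig^{-1}$. We write $\|v\|_\bM^2:=v^T\bM v$ for a positive definite matrix $\bM$ and $\|v\|_Y^2:=\sum_{y\in Y}v(y)^2$ for a point set $Y$. Symmetric matrices are compared as quadratic forms.

The constants in $\lesssim$, $\sim$ and $\mathcal O$ may depend on $n$, $\kappa$ and the order of the interpolets, but never on the grid, the data or the variances. We count operations in exact arithmetic. Kernel evaluations and draws from a precomputed finite distribution have unit cost.

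\section{Interpolets and adaptive sparse grids}\label{sec:interpolets}
As in \cite{HR}, let $X_0=\{1/2\}$ and $X_j=2^{-j}\{0,\dots,2^j\}$ for $j\ge1$. The points of $Y_j:=X_j\setminus X_{j-1}$, with $Y_0:=X_0$, have \emph{level} $\ell(x)=j$. Fix an even order $d$. The Dubuc--Deslauriers scheme extends values from $X_j$ to $X_{j+1}$ by polynomial interpolation at the $d$ nearest points of $X_j$, or at all of them if there are fewer. Repeating this step, starting from $g|_{X_j}$, yields a continuous interpolant $I_jg$. We set $I_j:=0$ for $j<0$. With the unit vectors $e_x$, define
\[
\varphi_x:=I_je_x,\qquad\psi_x(g):=g(x)-(I_{j-1}g)(x),\qquad x\in Y_j.
\]
We use the following known facts, see \cite{Dahmen,Donoho} and \cite[Section~3]{HR}.
\begin{itemize}
\item[(I1)] The functions $I_je_x$, $x\in X_j$, are uniformly bounded and supported within distance $\mathcal O(2^{-j})$ of $x$. The measure $\psi_x$ has bounded weights on at most $d+1$ points within distance $\mathcal O(2^{-\ell(x)})$ of $x$. Except on finitely many levels, it annihilates polynomials of degree less than $d$. Moreover, $\psi_y(\varphi_x)=\delta_{x,y}$.
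\item[(I2)] There is a number $\widetilde\gamma(d)$, with $\widetilde\gamma(2)=3/2$ and $\widetilde\gamma(d)\to\infty$ as $d\to\infty$, such that $\{2^{-(r-1/2)\ell(x)}\varphi_x\}$ is a Riesz basis of $H^r(0,1)$ for $1/2<r<\widetilde\gamma(d)$.
\end{itemize}
We always assume $s<\widetilde\gamma(d)$.

For $j\in\mathbb N_0^n$ and dyadic $x\in\Omega$, the symbols $X_j$, $I_j$, $\varphi_x$ and $\psi_x$ denote the corresponding products. We write $\ell(x)\in\mathbb N_0^n$ for the vector of levels and $|j|:=j_1+\dots+j_n$. The detail projections are
\[
Q_jF:=\bigotimes_{i=1}^n(I_{j_i}-I_{j_i-1})F=\sum_{\ell(x)=j}\psi_x(F)\varphi_x.
\]
By (I2), the functions $a_x^{-1/2}\varphi_x$ with $a_x:=2^{2\nu|\ell(x)|}$ form a Riesz basis of $\cH$, so that
\begin{equation}\label{eq:riesz}
\|F\|_\cH^2\sim\sum_xa_x\psi_x(F)^2.
\end{equation}

\begin{definition}
A finite set $X$ of dyadic points is an \emph{admissible grid} if $\supp\psi_y\subset X$ for all $y\in X$. Its \emph{depth} is $J=\max_{x\in X}\max_i\ell_i(x)$. The reflexive and transitive closure of the relation $x\in\supp\psi_y$ is denoted by $x\preceq y$, and $x$ is then called an \emph{ancestor} of $y$.
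\end{definition}

Every finite union of tensor product grids $X_j$ is admissible for all $d$. This includes weighted and dimension-adaptive sparse grids and the \emph{regular sparse grid}
\[
\hX_J:=\{x:|\ell(x)|\le J\},\qquad\#\hX_J\sim2^J(J+1)^{n-1}.
\]
For $d=2$, which suffices if $s<3/2$, the admissible grids are the usual locally adaptive sparse grids, compare \cite{BG}. For larger $d$, admissibility is a grading condition. We assume that each point is stored with links to its stencil.

\begin{lemma}\label{lem:basic}
Let $X$ be an admissible grid of depth $J$, and let $\bPsi\in\R^{X\times X}$ be given by $(\bPsi v)_y=\psi_y(v)$.
\begin{enumerate}
\item[(i)] We have $(\bPsi^{-1})_{y,x}=\varphi_x(y)$, and this entry vanishes unless $x\preceq y$. The matrices $\bPsi^{\pm1}$ and their transposes can be applied in $\mathcal O(N)$ operations.
\item[(ii)] Each point has $\mathcal O((J+1)^n)$ ancestors.
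\item[(iii)] The matrix $\bA:=\bPsi^T\operatorname{diag}(a_x)\bPsi$ satisfies $\bA\sim\bK^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x\preceq y$, then $\ell(x)\le\ell(y)$ componentwise, with equality only for $x=y$. Hence $\preceq$ is a partial order. The matrix $\bPsi$ is unit triangular with respect to it and has $\mathcal O(1)$ entries per row. Together with biorthogonality, this gives (i).

In one variable, the step lengths in a chain of stencils from $y$ to $x$ are bounded by a geometric sequence, so that $|x-y|\lesssim2^{-\ell(x)}$. Thus $y$ has $\mathcal O(1)$ ancestors per level, and (ii) follows coordinatewise.

Finally, $v^T\bK^{-1}v=\min\{\|F\|_\cH^2:F|_X=v\}$. Every such $F$ has $\psi_x(F)=\psi_x(v)$ for $x\in X$, and $F=\sum_{x\in X}\psi_x(v)\varphi_x$ is one of them. Now \eqref{eq:riesz} implies (iii).
\end{proof}

\section{Preconditioning by approximate minimization}\label{sec:reduction}
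On an admissible grid, consider
\[
\cJ_f(v):=\|v\|_\bA^2+\|f-v\|_\bT^2,\qquad\cJ_f^\star:=\min_{v\in\R^X}\cJ_f(v).
\]
With the minimizer $v_f$, completing the square gives
\begin{equation}\label{eq:square}
\cJ_f(v)=\cJ_f^\star+\|v-v_f\|_{\bA+\bT}^2,\qquad
\cJ_f^\star=f^T(\bA^{-1}+\bSig)^{-1}f.
\end{equation}
We call a matrix $\bP$ a \emph{quasi-minimizer} if $\cJ_f(\bP f)\lesssim\cJ_f^\star$ for all $f$.

\begin{lemma}\label{lem:quasi}
If $\bP$ is a quasi-minimizer, then
\[
\bB:=\bP^T\bA\bP+(\bI-\bP)^T\bT(\bI-\bP)\sim(\bK+\bSig)^{-1}.
\]
In particular, the spectral condition number of $\bB(\bK+\bSig)$ is $\mathcal O(1)$.
\end{lemma}

\begin{proof}
We have $f^T\bB f=\cJ_f(\bP f)\sim\cJ_f^\star$. Apply \eqref{eq:square} and Lemma~\ref{lem:basic}(iii).
\end{proof}

Our quasi-minimizers are fixed sequences of linear operations. Running the transposed operations in reverse order applies $\bP^T$. Hence the cost of $\bB$ is of the order of $N$ plus the cost of $\bP$.

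For an admissible subgrid $\Gamma\subset X$, possibly empty, define $\bE\colon\R^\Gamma\to\R^X$ by
\[
(\bE w)(y):=\sum_{x\in\Gamma}\psi_x(w)\varphi_x(y).
\]
Then $(\bE w)|_\Gamma=w$. By Lemma~\ref{lem:basic}(i), $\bE$ and $\bE^T$ cost $\mathcal O(N)$ operations.

\begin{lemma}\label{lem:coarse}
Suppose that
\begin{equation}\label{eq:coarse}
\|v-\bE(v|_\Gamma)\|_\bT\lesssim\|v\|_\bA\quad\text{for all }v\in\R^X.
\end{equation}
Then $\min_w\cJ_f(\bE w)\le\cJ_f(\bE(v_f|_\Gamma))\lesssim\cJ_f^\star$.
\end{lemma}

\begin{proof}
Passing from $v_f$ to $\bE(v_f|_\Gamma)$ deletes interpolet coefficients and so does not increase $\|\cdot\|_\bA$. Moreover, $\|f-\bE(v_f|_\Gamma)\|_\bT\lesssim\|f-v_f\|_\bT+\|v_f\|_\bA$.
\end{proof}

\section{Adaptive sparse grids}\label{sec:adaptive}
The variances enter the cost only through the number
\[
\rho:=\frac1N\sum_{y\in X}\rho_y,\qquad\rho_y:=\max_{x\preceq y}\frac{\sigma_x^2}{\sigma_y^2}\ge1.
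\]
If $\sigma_x\le\sigma_y$ whenever $x\preceq y$, then $\rho=1$, however widely the variances are spread.

\begin{theorem}\label{th:adaptive}
Let $X$ be an admissible grid of depth $J$, and let $0<\eta<1$. A randomized algorithm produces a symmetric positive definite operator $\bB$ such that $\bB\sim(\bK+\bSig)^{-1}$ with probability at least $1-\eta$. The setup and each application take
\[
\mathcal O\big(\rho NJ^{3n}\log(\rho N/\eta)\big)
\]
operations. All constants are independent of $\rho$ and $\eta$.
\end{theorem}

\begin{proof}
\emph{Choice of the subgrid.} Let $b$ be the largest number of ancestors of a point, so that $b\le N$ and $b\lesssim J^n$. Set
\[
\mu_x:=\sum_{y\in X:\,x\preceq y}t_y,\qquad\Gamma:=\{x\in X:a_x\le b\mu_x\}.
\]
If $x'\preceq x$, then $a_{x'}\le a_x$ and $\mu_{x'}\ge\mu_x$. Hence $\Gamma$ is admissible. By the Cauchy--Schwarz inequality,
\[
\|v-\bE(v|_\Gamma)\|_\bT^2
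=\sum_{y\in X}t_y\Big(\sum_{x\preceq y,\,x\notin\Gamma}\psi_x(v)\varphi_x(y)\Big)^2
\lesssim b\sum_{x\in X\setminus\Gamma}\mu_x\psi_x(v)^2\le\|v\|_\bA^2.
\]
Thus \eqref{eq:coarse} holds. It remains to minimize $\cJ_f(\bE w)$ up to a constant factor.

\emph{Passage to point values.} Substitute $z_x:=t_x^{1/2}(w(x)-f(x))$ for $x\in\Gamma$. The data terms on $\Gamma$ become $\|z\|^2$, and we obtain
\begin{equation}\label{eq:ridge}
\cJ_f(\bE w)=\|z\|^2+\|g-\bG z\|^2.
\end{equation}
Here, $\bG\in\R^{X\times\Gamma}$ and $g\in\R^X$ are given by
\begin{align*}
\bG_{y,x}&=(a_y/t_x)^{1/2}\,\bPsi_{y,x},&g_y&=-a_y^{1/2}\psi_y(f),&&y\in\Gamma,\\
\bG_{y,x}&=(t_y/t_x)^{1/2}\,\bE_{y,x},&g_y&=t_y^{1/2}\big(f-\bE(f|_\Gamma)\big)(y),&&y\in X\setminus\Gamma.
\end{align*}
The entry $\bE_{y,x}=\sum_{x'\in\Gamma}\varphi_{x'}(y)\bPsi_{x',x}$ vanishes unless $x\preceq y$, and $\sum_x|\bE_{y,x}|\lesssim b$. Hence every row of $\bG$ has at most $b$ entries, and a row with $y\notin\Gamma$ has squared norm $\mathcal O(b^2\rho_y)$. For $y\in\Gamma$, the definition of $\Gamma$ bounds the squared norm by a multiple of
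\[
b\mu_y\max_{x\preceq y}t_x^{-1}\le b\sum_{y'\in X:\,y\preceq y'}\rho_{y'}.
\]
Each $y'$ occurs in at most $b$ of these sums. Therefore the matrix $\bM:=[\bG\ \ \bI]$ satisfies
\begin{equation}\label{eq:frobenius}
W:=\|\bM\|_F^2=\|\bG\|_F^2+N\lesssim\rho b^2N,\qquad\bM\bM^T\ge\bI,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\emph{Iteration.} Let $z^\star$ minimize \eqref{eq:ridge}. Then $\zeta^\star:=(z^\star,g-\bG z^\star)$ is the solution of least norm of $\bM\zeta=g$. It lies in the $N$-dimensional row space $\mathcal R$ of $\bM$, and $\|\zeta^\star\|^2=\min_w\cJ_f(\bE w)$. We apply Kaczmarz's method to this augmented system, as in \cite{HLH}, with the randomization of \cite{SV}. Starting from $\zeta=0$, each step independently draws a row $m_y^T$ of $\bM$ with probability $\|m_y\|^2/W$ and updates
\[
\zeta\leftarrow\zeta+\frac{g_y-m_y^T\zeta}{\|m_y\|^2}\,m_y.
\]
This multiplies the error by the orthogonal projection $\Pi_y$ onto $m_y^\perp$, which leaves $\mathcal R$ invariant. For $e\in\mathcal R$, \eqref{eq:frobenius} gives
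\[
\mathbb E\|\Pi_ye\|^2=\|e\|^2-\|\bM e\|^2/W\le(1-1/W)\|e\|^2.
\]
Perform $\lceil W\log(NW/\eta)\rceil$ steps, and let $\Pi$ be the product of the projections, restricted to $\mathcal R$. Summation over an orthonormal basis of $\mathcal R$ yields $\mathbb E\|\Pi\|_F^2\le\eta/W$. By Markov's inequality, $\|\Pi\|^2\le1/W$ with probability at least $1-\eta$.

The rows are drawn once and then kept. The first component $z$ of the final iterate, and with it $\bP f:=\bE w$, then depends linearly on $f$. On the above event we have, simultaneously for all $f$,
\[
\cJ_f(\bP f)-\|\zeta^\star\|^2=\|z-z^\star\|^2+\|\bG(z-z^\star)\|^2
\le W\|\Pi\zeta^\star\|^2\le\|\zeta^\star\|^2.
\]
By Lemma~\ref{lem:coarse}, $\bP$ is a quasi-minimizer, and Lemma~\ref{lem:quasi} provides $\bB$.

\emph{Cost.} For each $y$, a graph search and a triangular solve give the ancestors $x$ and the values $\varphi_x(y)$ in $\mathcal O(b)$ operations. Thus $\Gamma$ and $\bG$ are set up in $\mathcal O(bN)$ operations. Each Kaczmarz step costs $\mathcal O(b)$, so the total is $\mathcal O(\rho b^3N\log(\rho N/\eta))$.
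\end{proof}

\section{Regular sparse grids}\label{sec:regular}
For $X=\hX_J$ and $\bSig=\sigma^2\bI$, we now remove both the randomization and all logarithmic factors. We choose $d$ so large that there is an integer $r\le d$ with $s<r<\widetilde\gamma(d)$.

The main difficulty is that a coarse point belongs to many tensor product subgrids, although it carries only one observation. To measure this, put
\[
\omega(x):=J-|\ell(x)|+1,\qquad[v]_{p,J}^2:=\sum_{x\in\hX_J}\omega(x)^pv(x)^2.
\]
A point $x$ lies in $\binom{\omega(x)+n-2}{n-1}$ grids $X_j$ with $|j|=J$. Hence
\begin{equation}\label{eq:multiplicity}
\sum_{|j|=m}\|v\|_{X_j}^2\le\sum_{|j|=J}\|v\|_{X_j}^2\sim[v]_{n-1,J}^2,\qquad m\le J.
\end{equation}
Since $\sum_{\ell(x)=j}\psi_x(v)^2\lesssim\|v\|_{X_j}^2$, summing a geometric series gives the inverse estimate
\begin{equation}\label{eq:inverse}
\|v\|_\bA^2\lesssim2^{2\nu J}[v]_{n-1,J}^2.
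\end{equation}
The next lemma replaces the value at a coarse point by an average of many predictions of it. This compensates for the weight $\omega^{n-1}$.

\begin{lemma}\label{lem:averaging}
There is a matrix $\bR$, applicable in $\mathcal O(N)$ operations, with
\begin{equation}\label{eq:R}
[\bR v]_{n-1,J}\lesssim\|v\|_{\hX_J},\qquad[v-\bR v]_{n-1,J}\lesssim2^{-\nu J}\|v\|_\bA.
\end{equation}
In particular,
\begin{equation}\label{eq:hardy}
[v]_{n-1,J}^2\lesssim\|v\|_{\hX_J}^2+2^{-2\nu J}\|v\|_\bA^2.
\end{equation}
\end{lemma}

\begin{proof}
We begin in one variable. For $j\ge1$ and $x\in X_{j-1}$, let $(U_jg)(x)$ be the value at $x$ of the polynomial that interpolates $g$ at the $d$ points of $Y_j$ nearest to $x$. If $\#Y_j<d$, let $U_j:=0$. Put $D_jg:=g|_{X_{j-1}}-U_jg$. The Bramble--Hilbert lemma, or the Sobolev embedding on the finitely many exceptional levels, gives
\[
\|D_jg\|_{X_{j-1}}\lesssim2^{-(r-1/2)j}\|g\|_{H^r(0,1)}.
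\]
On $X_j$, we have $g=\sum_{i\le j}Q_ig$. With $c_i^2:=\sum_{x\in Y_i}\psi_x(g)^2$, property (I2) therefore yields
\[
2^{\nu j}\|D_jg\|_{X_{j-1}}\lesssim\sum_{i\le j}2^{-(r-s)(j-i)}\,2^{\nu i}c_i.
\]
By Young's inequality, $g\mapsto(2^{\nu j}D_jg)_{j\ge1}$ is bounded from $H^s(0,1)$ to $\ell^2$. We apply the $n$-fold tensor product of this map to $\sum_{x\in\hX_J}\psi_x(v)\varphi_x$. With $D_j:=\bigotimes_iD_{j_i}$ and $\mathbf1:=(1,\dots,1)$, this gives
\begin{equation}\label{eq:differences}
\sum_{|j|=J,\ j\ge\mathbf1}\|D_jv\|_{X_{j-\mathbf1}}^2\lesssim2^{-2\nu J}\|v\|_\bA^2.
\end{equation}

The set $\mathcal N(x):=\{j:|j|=J,\ j\ge\ell(x)+\mathbf1\}$ is empty if $\omega(x)\le n$. Otherwise, it has $\binom{\omega(x)-2}{n-1}\sim\omega(x)^{n-1}$ elements. Define
\[
(\bZ v)(x):=v(x)-\frac1{\#\mathcal N(x)}\sum_{j\in\mathcal N(x)}(D_jv)(x),
\]
where an empty average is zero. Applying $\bZ$ costs $\mathcal O(\sum_{|j|=J}\#X_j)=\mathcal O(N)$. Jensen's inequality and \eqref{eq:differences} give
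\begin{equation}\label{eq:Z1}
[v-\bZ v]_{n-1,J}\lesssim2^{-\nu J}\|v\|_\bA.
\end{equation}
We claim that also
\begin{equation}\label{eq:Z2}
[\bZ v]_{p,J}\lesssim[v]_{p-1,J},\qquad1\le p\le n-1.
\end{equation}
The points with $\omega(x)\le n$ contribute $\mathcal O([v]_{0,J}^2)$ to the square of the left-hand side. For the other points, expand the tensor product $D_j$. The term $v(x)$ cancels in $v(x)-(D_jv)(x)$. What remains is a combination, with bounded coefficients, of $\mathcal O(1)$ values $v(y)$ such that
\[
\ell(x)\le\ell(y)\le j\quad\text{and}\quad\ell_i(y)=j_i\text{ for at least one }i.
\]
For fixed $j$, each $y$ occurs for $\mathcal O(1)$ points $x$. For fixed $y$, the last condition leaves $\mathcal O(\omega(y)^{n-2})$ indices $j$ with $|j|=J$. Moreover, $\omega(x)^{p-n+1}\le\omega(y)^{p-n+1}$. Jensen's inequality now gives
\begin{align*}
\sum_{\omega(x)>n}\omega(x)^p(\bZ v)(x)^2
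&\lesssim\sum_x\omega(x)^{p-n+1}\sum_{j\in\mathcal N(x)}\big(v(x)-(D_jv)(x)\big)^2\\
&\lesssim\sum_y\omega(y)^{p-n+1}\omega(y)^{n-2}v(y)^2=[v]_{p-1,J}^2,
\end{align*}
which proves \eqref{eq:Z2}.

Set $\bR:=\bZ^{n-1}$. Iterating \eqref{eq:Z2} yields the first estimate in \eqref{eq:R}. By \eqref{eq:Z2}, $\bZ$ is bounded with respect to $[\cdot]_{n-1,J}$. The second estimate thus follows from \eqref{eq:Z1} and $\bI-\bR=\sum_{i=0}^{n-2}\bZ^i(\bI-\bZ)$.
\end{proof}

We next consider the subgrids $\Gamma=\hX_L$ for $-1\le L\le J$, where $\hX_{-1}=\varnothing$.

\begin{lemma}\label{lem:twolevel}
Let $k:=J-L$ and $\beta_k:=(k+1)^{2n}2^k$. Then
\begin{align}
\|v-\bE(v|_{\hX_L})\|_{\hX_J}^2&\lesssim\beta_k2^{-2\nu L}\|v\|_\bA^2,\label{eq:jackson}\\
\|\bE w\|_{\hX_J}^2&\lesssim\beta_k[w]_{n-1,L}^2.\label{eq:stable}
\end{align}
After a setup of cost $\mathcal O(N)$, the matrix $\bE^T\bE$ can be applied in $\mathcal O((k+1)^{2n+1}2^{-k}N)$ operations.
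\end{lemma}

\begin{proof}
The vector in \eqref{eq:jackson} has the entries $\sum_{L<|\ell(x)|\le J}\psi_x(v)\varphi_x(y)$. In each nonzero term, $\ell(y)-\ell(x)\ge0$ and $|\ell(y)-\ell(x)|<k$. By (I1), each $y$ is thus coupled to $\mathcal O(k^n)$ points $x$, and each $x$ to $\mathcal O(k^n2^k)$ points $y$. The Cauchy--Schwarz inequality and $a_x\ge2^{2\nu L}$ prove \eqref{eq:jackson}.

For the other claims, we may assume $L\ge0$. Let $y$ have level $l$ with $L<|l|\le J$. Since $Q_jw$ vanishes at $y$ unless $j\le l$, we have
\begin{equation}\label{eq:local}
(\bE w)(y)=\sum_{j\le l,\ |j|\le L}(Q_jw)(y)=\sum_jc_{l,j}(I_jw)(y),\qquad
c_{l,j}:=\sum_{\substack{e\in\{0,1\}^n\\ j+e\le l,\ |j+e|\le L}}(-1)^{|e|}.
\end{equation}
If $j\le l$ and $|j|\le L-n$, then the constraint $|j+e|\le L$ is void and $j_i<l_i$ for some $i$, so that $c_{l,j}=0$. Hence only indices $j\le l$ with $L-n<|j|\le L$ occur. There are $\mathcal O((k+1)^n)$ such $j$ for each $l$, and $\mathcal O((k+1)^n)$ such $l$ for each $j$. By (I1), they satisfy $\|I_jw\|_{X_l}^2\lesssim2^k\|w\|_{X_j}^2$. We sum over $l$ and use \eqref{eq:multiplicity} on level $L$. Since $\bE w=w$ on $\hX_L$, this gives \eqref{eq:stable}.

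By \eqref{eq:local}, $\bE^T\bE-\bI$ is a sum of $\mathcal O((k+1)^{2n+1}(J+1)^{n-1})$ blocks
\[
c_{l,j}\,c_{l,j'}\bigotimes_{i=1}^n\mathbf C^{l_i}_{j_i,j'_i}\in\R^{X_j\times X_{j'}},\qquad
(\mathbf C^m_{p,q})_{x,x'}:=\sum_{y\in Y_m}(I_pe_x)(y)\,(I_qe_{x'})(y).
\]
The univariate matrices $\mathbf C^m_{p,p}$, $p\le m\le J$, have bounded bandwidth. They are obtained from the diagonal matrix $\mathbf C^m_{m,m}$ by the two-scale relation, at total cost $\mathcal O(2^J)$. For $p\ne q$, the matrix $\mathbf C^m_{p,q}$ is one of these, composed with subdivision steps or their transposes. It can therefore be applied in $\mathcal O(2^{\max\{p,q\}})$ operations. In each block, we first apply the factors with $j_i\le j_i'$ and then the others. All intermediate arrays then have $\mathcal O(2^L)$ entries, and the block costs $\mathcal O(2^L)$ operations. As $2^L(J+1)^{n-1}\sim2^{-k}N$, the claim follows.
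\end{proof}

\begin{theorem}\label{th:regular}
Let $X=\hX_J$ and $\sigma\ge0$. There is a deterministic, symmetric positive definite operator $\bB$, set up and applied in $\mathcal O(N)$ operations, such that
\[
\bB\sim(\bK+\sigma^2\bI)^{-1},\qquad\cond\big(\bB(\bK+\sigma^2\bI)\big)\lesssim1.
\]
All constants are independent of $J$ and $\sigma$.
\end{theorem}

\begin{proof}
For $\sigma=0$, take $\bB=\bA$. Otherwise, by Lemma~\ref{lem:quasi}, it suffices to construct a quasi-minimizer of linear cost. Write $t:=\sigma^{-2}$, $v:=v_f$ and $e:=f-v$, so that $\cJ_f^\star=\|v\|_\bA^2+t\|e\|_X^2$.

\emph{Case 1: $\sigma^2<2^{-2\nu J}$.} Let $\chi$ be the indicator function of the points with $2^{2\nu J}\omega(x)^{n-1}>t$, and set $\bP f:=(1-\chi)f+\chi\bR f$. Then
\[
\bP f-v=(1-\chi)e+\chi\bR e-\chi(v-\bR v).
\]
By \eqref{eq:inverse}, $\bA+\bT$ is bounded by a multiple of the diagonal matrix with entries $t$ where $\chi=0$ and $2^{2\nu J}\omega^{n-1}$ where $\chi=1$. Hence \eqref{eq:R} gives
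\[
\|\bP f-v\|_{\bA+\bT}^2\lesssim t\|e\|_X^2+2^{2\nu J}\|e\|_X^2+\|v\|_\bA^2\lesssim\cJ_f^\star.
\]
By \eqref{eq:square}, $\bP$ is a quasi-minimizer.

\emph{Case 2: $\sigma^2\ge2^{-2\nu J}$.} The numbers $\theta_L:=\beta_{J-L}2^{-2\nu L}$ decrease in $L$ and satisfy $\theta_{L-1}\lesssim\theta_L$ and $\theta_J=2^{-2\nu J}$. Let $L\in\{-1,\dots,J\}$ be minimal with $\theta_L\le\sigma^2$. By \eqref{eq:jackson}, condition \eqref{eq:coarse} holds for $\Gamma=\hX_L$. If $L=-1$, then $\bP=0$ is a quasi-minimizer by Lemma~\ref{lem:coarse}.

Let $L\ge0$ and $k=J-L$. By minimality, $t\beta_k\sim2^{2\nu L}$. The minimizer $w^\star$ of $\cJ_f(\bE w)$ solves
\[
\bS w^\star=t\bE^Tf,\qquad\bS:=\bA_L+t\bE^T\bE,
\]
where $\bA_L=\bE^T\bA\bE$ is the matrix $\bA$ of the grid $\hX_L$. We have
\begin{equation}\label{eq:S}
\beta_k^{-1}2^{2\nu L}[w]_{n-1,L}^2\lesssim\|w\|_\bS^2\lesssim2^{2\nu L}[w]_{n-1,L}^2.
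\end{equation}
The upper bound follows from \eqref{eq:stable} and from \eqref{eq:inverse} on level $L$. The lower bound follows from \eqref{eq:hardy} on level $L$ and $\bE^T\bE\ge\bI$. After diagonal scaling, $\bS$ thus has condition number $\mathcal O(\beta_k)$.

Take the initial guess $w_0:=(\bR f)|_\Gamma$. Then $w_0-v|_\Gamma$ is the restriction of $\bR e-(v-\bR v)$. By \eqref{eq:S} and \eqref{eq:R},
\[
\|w_0-v|_\Gamma\|_\bS^2\lesssim2^{2\nu L}\big(\|e\|_X^2+2^{-2\nu J}\|v\|_\bA^2\big)\lesssim\beta_k\cJ_f^\star.
\]
Lemma~\ref{lem:coarse} gives $\|v|_\Gamma-w^\star\|_\bS^2\le\cJ_f(\bE(v|_\Gamma))\lesssim\cJ_f^\star$. Hence $\|w_0-w^\star\|_\bS^2\lesssim\beta_k\cJ_f^\star$.

By \eqref{eq:S}, $\mathcal O(\beta_k^{1/2}\log(2\beta_k))$ steps of the diagonally scaled Chebyshev iteration reduce this squared error by the factor $\beta_k$. The resulting vector $w$ depends linearly on $f$, and $\bP f:=\bE w$ satisfies
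\[
\cJ_f(\bP f)=\cJ_f(\bE w^\star)+\|w-w^\star\|_\bS^2\lesssim\cJ_f^\star.
\]
The operators $\bR$, $\bE^T$ and $\bE$ are applied once each. By Lemma~\ref{lem:twolevel}, the cost of the iteration is bounded by a multiple of
\[
\beta_k^{1/2}\log(2\beta_k)\,(k+1)^{2n+1}2^{-k}N\lesssim(k+1)^{3n+2}\,2^{-k/2}N\lesssim N.\qedhere
\]
\end{proof}

The idea of paying for inner Chebyshev steps by the small size of a coarse level is familiar from algebraic multilevel iterations \cite{AV}.

\section{Kernel matrix compression and complexity}\label{sec:complexity}
It remains to apply $\bK$. The following lemma adapts known techniques, namely hierarchical matrices \cite{Hackbusch}, the second compression of \cite{HR}, and the unidirectional principle \cite{BG}.

\begin{lemma}\label{lem:matvec}
Let $\kappa$ be given by \eqref{eq:matern}, and let $0<\varepsilon<1/2$. There is a symmetric operator $\widetilde\bK$ with $(1-\varepsilon)\bK\le\widetilde\bK\le(1+\varepsilon)\bK$ whose setup and application cost
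\begin{enumerate}
\item[(i)] $\mathcal O(N(J+\log(1/\varepsilon))^{2n+1})$ on any admissible grid of depth $J$;
\item[(ii)] $\mathcal O(\varepsilon^{-\tau}N)$ on $\hX_J$, for any fixed $\tau>0$;
\item[(iii)] $\mathcal O(N)$ on $\hX_J$ if $\nu+1/2\in\mathbb N$, in which case $\widetilde\bK=\bK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition the pairs of distinct points of the univariate grid $X_J$ in the standard way into blocks $I\times I'$ of dyadic intervals with $|I|=|I'|\le\dist(I,I')$. Each point belongs to $\mathcal O(J)$ blocks. The function $z^\nu K_\nu(z)$ is holomorphic in the right half-plane and bounded on its bounded subsets. On each block, Chebyshev interpolation of degree $p$ in $x$ therefore approximates $\kappa_\nu(x-y)$ with error $\mathcal O(2^{-c'p})$, for some $c'>0$. Adding one term for each diagonal entry, we obtain an approximation $\sum_m\alpha_m(x)\alpha'_m(y)$ in which only $\mathcal O(Jp)$ factors are nonzero at any given point.

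The tensor product of these expansions approximates $\bK$ entrywise by a product of two matrices with $\mathcal O(N(Jp)^n)$ entries. We take its symmetric part. Since $N\lesssim2^{nJ}$ and $\|\bK^{-1}\|\lesssim\tr\bA\lesssim2^{2\nu nJ}N$, the choice $p\sim J+\log(1/\varepsilon)$ suffices. Sorting the indices that occur costs one further factor $p$.

(ii) Let $d>2\nu+1$. By (I2), the infinite univariate Gram matrix with entries
\[
\bM_{x,y}:=2^{\nu(\ell(x)+\ell(y))}(\psi_x\otimes\psi_y)\big(\kappa_\nu(\cdot-\cdot)\big)
\]
is bounded and boundedly invertible on $\ell^2$. The series expansion of $K_\nu$ shows that $|\kappa_\nu^{(d)}(z)|\lesssim|z|^{2\nu-d}$ for $0<|z|\le1$. It also shows that, on $[-h,h]$, the function $\kappa_\nu$ differs by $\mathcal O(h^{2\nu})$ from a polynomial of degree at most $2\nu$. For $\ell(x)\le\ell(y)=j$, the vanishing moments of $\psi_y$ thus give
\[
|\bM_{x,y}|\lesssim2^{-\nu(j-\ell(x))}\big(1+2^j\dist(y,\supp\psi_x)\big)^{2\nu-d}.
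\]
Discard, symmetrically, the entries with $j-\ell(x)>q$ or $2^j\dist(y,\supp\psi_x)>R$, where $q,R\ge1$. A row or column contains $\mathcal O(1)$ entries for which the level difference and the integer part of the scaled distance are prescribed. The compressed matrix $\widetilde\bM$ therefore has $\mathcal O(qR)$ entries per row, and Schur's test gives
\[
\|\bM-\widetilde\bM\|\lesssim2^{-\nu q}+R^{2\nu+1-d}.
\]
The restriction of $\bM^{\otimes n}$ to $\hX_J$ equals $\operatorname{diag}(a_x^{1/2})\bPsi\bK\bPsi^T\operatorname{diag}(a_x^{1/2})$ and is $\sim\bI$. We define $\widetilde\bK$ by replacing $\bM$ with $\widetilde\bM$ in this identity. With $q\sim\log(1/\varepsilon)$ and $R\sim\varepsilon^{-1/(d-2\nu-1)}$, the relative error is at most $\varepsilon$. The cost $\mathcal O((qR)^nN)$ is $\mathcal O(\varepsilon^{-\tau}N)$ if $d$ is large enough.

(iii) For half-integer $\nu$, the univariate kernel matrix on $X_j$ can be applied and inverted in $\mathcal O(2^j)$ operations \cite{CDT}. Let $\mathbf L\mathbf D\mathbf L^T$ be the block Cholesky factorization, ordered by levels, of the univariate matrix on $X_J$. The unit lower triangular factor $\mathbf L$ acts by successive kernel interpolation from $X_{j-1}$ to $X_j$, and the blocks of $\mathbf D$ are the corresponding Schur complements. Their restrictions to $X_m$ thus cost $\mathcal O(2^m)$ operations.

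Since the levels of $\hX_J$ form a downward closed set, $\bK$ is the product of the restrictions of $\mathbf L^{\otimes n}$, $\mathbf D^{\otimes n}$ and $(\mathbf L^T)^{\otimes n}$ to $\hX_J$. For the same reason, each restriction is the product of $n$ factors that act along the grid lines of one direction. Each line is a copy of some $X_m$, so each factor costs $\mathcal O(N)$.
\end{proof}

\begin{theorem}\label{th:solver}
Let $\kappa$ be the product Mat\'ern kernel \eqref{eq:matern}, let $u$ solve \eqref{eq:system}, and let $0<\varepsilon,\eta<1/2$. A vector $\widetilde u$ with
\[
\|u-\widetilde u\|_{\bK+\bSig}\le\varepsilon\|u\|_{\bK+\bSig}
\]
can be computed
\begin{enumerate}
\item[(i)] on any admissible grid of depth $J$, with probability at least $1-\eta$, in
\[
\mathcal O\big(\rho N\,(J+\log(\rho/(\varepsilon\eta)))^{3n+2}\big)
\]
operations;
\item[(ii)] on $\hX_J$ with $\bSig=\sigma^2\bI$, deterministically and uniformly in $\sigma\ge0$, in $\mathcal O(\varepsilon^{-\tau}N)$ operations for any fixed $\tau>0$. If $\nu+1/2\in\mathbb N$, then $\mathcal O(N\log(1/\varepsilon))$ operations suffice.
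\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:matvec} with $\varepsilon/4$ and $\tau/2$. Then $\widetilde\bK+\bSig$ lies between $(1-\varepsilon/4)(\bK+\bSig)$ and $(1+\varepsilon/4)(\bK+\bSig)$. The solution of the perturbed system therefore has relative energy error at most $\varepsilon/2$. By Theorem~\ref{th:adaptive} or \ref{th:regular}, the preconditioned conjugate gradient method approximates it to the remaining accuracy in $\mathcal O(\log(1/\varepsilon))$ steps.
\end{proof}

\section{Convergence}\label{sec:convergence}
We finally show that the regular sparse grid is also an optimal design for noisy data. The combination technique expresses a function by $\sim J^{n-1}$ tensor product interpolants with coefficients of order one, so that it accumulates noise. For functions whose level stays below $J/2$ by a fixed fraction of $J$, we find instead $\sim J^{n-1}$ disjoint combination formulas with $\mathcal O(1)$ terms each. These can be averaged.

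\begin{theorem}\label{th:sampling}
Let $0<\alpha<1/2$ and $N=\#\hX_J$. With a constant that also depends on $\alpha$, all $F\in\cH$ satisfy
\[
\|F\|_{L^2(\Omega)}^2\lesssim\frac1N\sum_{x\in\hX_J}F(x)^2+2^{-2s\alpha J}\|F\|_\cH^2.
\]
\end{theorem}

\begin{proof}
For bounded $J$, the claim follows from $\cH\subset L^2(\Omega)$. Let $J$ be large, fix $\alpha<\alpha'<1/2$, and put $L:=\lfloor\alpha'J\rfloor$ and $F_L:=\sum_{|j|\le L}Q_jF$. By (I1), $\|Q_jF\|_{L^2}^2\lesssim2^{-|j|}\sum_{\ell(x)=j}\psi_x(F)^2$. The Cauchy--Schwarz inequality, \eqref{eq:riesz} and \eqref{eq:jackson} thus give
\begin{equation}\label{eq:tail}
\|F-F_L\|_{L^2}^2+\frac1N\|F-F_L\|_{\hX_J}^2\lesssim J^{2n}2^{-2sL}\|F\|_\cH^2\lesssim2^{-2s\alpha J}\|F\|_\cH^2.
\end{equation}

Let $h:=\lfloor(J-2L)/(2n)\rfloor\sim J$ and $M:=\lfloor L/h\rfloor+n-1\lesssim1$. For a shift $q\in\{0,\dots,h-1\}^{n-1}$, consider in the first $n-1$ variables the operator
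\begin{equation}\label{eq:shifted}
\sum_{m\in\mathbb N_0^{n-1},\ |m|\le M}\ \bigotimes_{i=1}^{n-1}\big(I_{q_i+hm_i}-I_{q_i+h(m_i-1)}\big).
\end{equation}
For $|j|\le L$, there is exactly one $m\in\mathbb N_0^{n-1}$ with $q_i+h(m_i-1)<j_i\le q_i+hm_i$ for all $i<n$. It satisfies $m_i\le j_i/h+1$, and hence $|m|\le M$. The corresponding term of \eqref{eq:shifted} reproduces $Q_jF$, and all other terms annihilate it. Therefore \eqref{eq:shifted} reproduces $F_L$.

For $|m|\le M$, we have $|q+hm|\le L+2nh\le J-L$. Interpolation on level $J-|q+hm|\ge L$ in the last variable thus leaves $F_L$ unchanged. Consequently, $F_L$ is a combination, with bounded coefficients, of the $\mathcal O(1)$ interpolants $I_lF_L$ with
\[
l\in\mathcal L_q:=\big\{(q+hm,\ J-|q+hm|):|m|\le M\big\}.
\]
By (I1), it follows that $\|F_L\|_{L^2}^2\lesssim2^{-J}\sum_{l\in\mathcal L_q}\|F_L\|_{X_l}^2$. The $h^{n-1}$ sets $\mathcal L_q$ are pairwise disjoint subsets of $\{|l|=J\}$, and $2^Jh^{n-1}\sim N$. Averaging over $q$ and using \eqref{eq:multiplicity} and \eqref{eq:hardy}, we get
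\[
\|F_L\|_{L^2}^2\lesssim\frac1N[F_L]_{n-1,J}^2\lesssim\frac1N\|F_L\|_{\hX_J}^2+2^{-2sJ}\|F\|_\cH^2.
\]
Together with \eqref{eq:tail}, this proves the claim.
\end{proof}

Regression requires $\alpha=1/(2s+1)$. The restriction $\alpha<1/2$ then means $s>1/2$, so it excludes no kernel under consideration.

\begin{theorem}\label{th:minimax}
Let $\|F\|_\cH\le1$ and $f(x)=F(x)+\xi_x$ for $x\in\hX_J$, where the $\xi_x$ are uncorrelated, have mean zero and have variance at most one. Let $\widehat F$ be given by \eqref{eq:system} with $\bSig=N\lambda\bI$ and $\lambda:=2^{-2sJ/(2s+1)}$. Then
\begin{equation}\label{eq:rate}
\mathbb E\|F-\widehat F\|_{L^2(\Omega)}^2\lesssim\bigg(\frac{\log^{n-1}N}{N}\bigg)^{\frac{2s}{2s+1}}.
\end{equation}
Conversely, for large $N$, any $N$ points in $\Omega$ and independent standard Gaussian noise, every estimator has a mean squared error of at least this order for some $F$ with $\|F\|_\cH\le1$.
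\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:rate} is $\sim\lambda$. Let $\cM$ and $\cM_N$ be the self-adjoint operators on $\cH$ that represent the forms $\|\cdot\|_{L^2}^2$ and $N^{-1}\|\cdot\|_{\hX_J}^2$. Theorem~\ref{th:sampling} with $\alpha=1/(2s+1)$ states that
\begin{equation}\label{eq:order}
\cM+\lambda\lesssim\cM_N+\lambda.
\end{equation}
We split the error into bias and variance in the usual way, compare \cite{CdV}. The bias is $F-\mathbb E\widehat F=\lambda(\cM_N+\lambda)^{-1}F$. By \eqref{eq:order}, its squared $L^2$-norm is bounded by a multiple of $\lambda^2((\cM_N+\lambda)^{-1}F,F)_\cH\le\lambda$.

The covariance operator of $\widehat F-\mathbb E\widehat F=N^{-1}(\cM_N+\lambda)^{-1}\sum_x\xi_x\kappa(\cdot,x)$ is at most
\[
N^{-1}(\cM_N+\lambda)^{-1}\cM_N(\cM_N+\lambda)^{-1}\le N^{-1}(\cM_N+\lambda)^{-1}\lesssim N^{-1}(\cM+\lambda)^{-1}.
\]
By tensorization of the embedding $H^s(0,1)\subset L^2(0,1)$, the eigenvalues of $\cM$ are comparable to $(m_1\cdots m_n)^{-2s}$, $m\in\mathbb N^n$. The variance is thus bounded by a multiple of
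\[
\frac1N\tr\big(\cM(\cM+\lambda)^{-1}\big)
\lesssim\frac1N\sum_{m\in\mathbb N^n}\min\Big\{1,\frac{(m_1\cdots m_n)^{-2s}}\lambda\Big\}
\lesssim\frac{\lambda^{-1/(2s)}J^{n-1}}N\sim\lambda.
\]

The lower bound is a standard application of Assouad's lemma \cite[Section~2.7]{Tsybakov}. Put $\Lambda:=(N/\log^{n-1}N)^{1/(2s+1)}$. The functions $g_m(x):=\prod_i\sqrt2\cos(\pi m_ix_i)$ with $m\in\mathbb N^n$ and $m_1\cdots m_n\le\Lambda$ are orthonormal in $L^2(\Omega)$ and uniformly bounded. Their number is $D\sim\Lambda\log^{n-1}\Lambda$. By periodic extension, each of the $2^D$ functions $c_0N^{-1/2}\sum_m\pm g_m$ has squared $\cH$-norm $\mathcal O(c_0^2\Lambda^{2s}D/N)=\mathcal O(c_0^2)$. If two of them differ in one sign, then the Kullback--Leibler divergence between the laws of the data is $\mathcal O(c_0^2)$, for any design. For a small constant $c_0$, Assouad's lemma bounds the worst-case error from below by a multiple of $D/N\sim\Lambda^{-2s}$.
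\end{proof}

\begin{remark}
For product Mat\'ern kernels, the rate \eqref{eq:rate} is retained by the function $\widetilde F=\sum_x\widetilde u_x\kappa(\cdot,x)$ from Theorem~\ref{th:solver}(ii) with $\varepsilon=1/N$. Indeed, $N\lambda\ge1$ gives $\|\widehat F-\widetilde F\|_\cH\le\varepsilon\|f\|_X$, and $\mathbb E\|f\|_X^2\lesssim N$. For half-integer $\nu$, this minimax optimal surrogate costs $\mathcal O(N\log N)$ operations.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Interpolets lead to fast kernel methods on sparse grids also where the combination technique is no longer exact. On regular sparse grids with constant variance, the regularized kernel matrix can be preconditioned at linear cost at every noise level, and a suitable regularization parameter gives the minimax rate. On admissible adaptive grids with variances that do not decrease under refinement, the cost grows only by a power of the depth.

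All results concern fixed dimension and exact arithmetic, and we have not optimized the dependence of the constants on $n$. We leave open whether adaptive grids also admit a deterministic preconditioner of strictly linear cost.

\end{document}
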